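# CHAPTER 1

Claude

*Autonomous unpublished manuscript*

# THE CONVERGENCE RATE OF ZOOM BELIEF PROPAGATION

## 1.1 Introduction

A message passing algorithm that runs over digital links must describe real numbers with a few bits per iteration. With a fixed quantizer, Belief Propagation (BP) is guaranteed only to approach a neighborhood of its fixed point [2]. Exact convergence requires the scale of the quantizer to shrink with the error. Zoom BP, proposed in [1], lets every entry of every message find its own scale. The scale is multiplied by $Z_{\rm out}>1$ when the quantizer saturates, and by $Z_{\rm in}<1$ otherwise. For the unquantized Projected BP algorithms, [1] proves exponential convergence under a contraction assumption, and convergence on trees in time linear in the diameter. For Zoom BP it gives only experiments. We ask whether these guarantees survive the zooming.

Rules of this kind go back to adaptive speech coding [3, 4] and to quantized control [5]. Zoom BP takes its rule from the consensus algorithm of [6]. The convergence theorem there assumes a large alphabet, a zoom-in factor matched to the network, and an initial scale so large that no link ever zooms out. Later work obtains exponential convergence with few bits by prescribing a geometric sequence of scales, chosen using the convergence factor of the unquantized algorithm [7–9]. These results do not cover a network of coders that zoom out independently, and we know of no earlier worst-case rate for such a network.

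In this chapter, we show that Zoom BP always converges under the max norm assumption of [1], but that exponential convergence can degrade to a power law. The deciding quantity is

$$\rho=\frac{\ln(1/Z_{\rm in})}{\ln Z_{\rm out}}.$$

For contractions with $n$ coordinates, convergence is always exponential if $(n-1)\rho<1$. If $(n-1)\rho>1$, the worst case is a power law, whose exponent we determine exactly. The reason is that a coder kept waiting for $\tau$ iterations needs about $\rho\tau$ iterations to zoom back out, and meanwhile it keeps the other $n-1$ coders waiting. The growing delays resemble the residence times near a heteroclinic cycle [10].

In Section 1.2, we review the algorithm. In Section 1.3, we prove the rates and their sharpness for general iterative algorithms. In Section 1.4, we produce the slowdown with actual Sum-Product updates: delays exponential in the diameter on a path, and a permanent power law on a single cycle. These examples use an exact cancellation, and we prove a converse explaining why. In Section 1.5, we restore exponential convergence without knowledge of the graph or the contraction factor. Section 1.6 lists what remains open.

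## 1.2 Basics of the Zoom BP Algorithm

Consider a factor graph whose variables take $D$ values and whose kernels $\psi_f$ are strictly positive. Let $x\in\mathbb R^n$ list the entries of all the variable to function message estimates $\hat\mu_{v\to f}$. The Sum-Product update $\Phi$ is given by

$$\theta_{f\to v}(X_v)=\sum_{X_u:\,u\in\mathcal N_f\setminus v}\psi_f\prod_{u\in\mathcal N_f\setminus v}\hat\mu_{u\to f}(X_u),\qquad [\Phi(x)]_{v\to f}\propto\prod_{f'\in\mathcal N_v\setminus f}\theta_{f'\to v},$$

where each message in $\Phi(x)$ is normalized to sum to 1.

We abbreviate $Z=Z_{\rm out}$ and $\zeta=Z_{\rm in}=Z^{-\rho}$, and fix an integer $\bar Q\ge1$. We study Algorithm 1.7 of [1] with every entry transmitted in every iteration. It starts from uniform messages $x^0$ and scales $a_i^0=a_0$. At time $t$, coordinate $i$ has *target* $\Phi_i(x^t)$ and *residual* $r_i^t=\Phi_i(x^t)-x_i^t$, and

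$$q_i^t=\operatorname{sign}(r_i^t)\min\left(\bar Q,\left\lfloor\frac{|r_i^t|}{a_i^t}\right\rfloor\right),\qquad x_i^{t+1}=x_i^t+a_i^tq_i^t,\qquad a_i^{t+1}=\begin{cases}Za_i^t&|q_i^t|=\bar Q\\ \zeta a_i^t&|q_i^t|<\bar Q.\end{cases}\tag{1.1}$$

The step is *saturated* if $|q_i^t|=\bar Q$, that is, if $|r_i^t|\ge\bar Qa_i^t$. A coordinate never passes its target, and an unsaturated step leaves it at distance less than $a_i^t$ from that target.

The iteration (1.1) makes sense for any map $\Phi$ and any $x^0$. We use the max norm case of Assumption 1.4.2 of [1].

**Assumption 1.2.1.** There are $\alpha\in(0,1)$ and a max norm ball, centered at $x^*$ and containing $x^0$, on which $\|\Phi(x)-x^*\|_\infty\le\alpha\|x-x^*\|_\infty$.

Write $E_t=\|x^t-x^*\|_\infty$. Since no coordinate passes its target, $E_t$ is nonincreasing. If $E_T\le\ell$, then from time $T$ on only a scale of at most $2\ell$ can saturate. Hence

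$$a_i^t\le\max\left(\zeta^{t-T}a_i^T,\ 2Z\ell\right)\qquad\text{for }t\ge T.\tag{1.2}$$

Finally, when $(n-1)\rho>1$, let $g_n>1$ be the solution of

$$\rho\left(g^{-1}+g^{-2}+\dots+g^{-(n-1)}\right)=1.\tag{1.3}$$

The numbers $g_n$ increase to $1+\rho$ as $n\to\infty$.

## 1.3 Convergence for General Iterative Algorithms

### 1.3.1 Guaranteed Rates

We follow the state through nested boxes, as in the theory of asynchronous iterations [11]. The new ingredient is an account of what each box costs the coders that are waiting.

Fix $\gamma\in(\alpha,1)$. Let $C_0=2Z/\gamma$, and choose a positive integer $L_0$ with $\zeta^{L_0}\le\gamma$. Given $\ell_0$, put $\ell_k=\gamma^k\ell_0$. Let $T_0=0$, and let $T_{k+1}$ be the first time $t\ge T_k+L_0$ with $E_t\le\ell_{k+1}$. *Phase* $k$ is the interval $[T_k,T_{k+1})$, of length $\tau_k$. The *depth* of coordinate $i$ is

$$s_i(k)=\log_Z\left(C_0\ell_k/a_i^{T_k}\right).$$

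**Lemma 1.3.1.** *Assume that:*

- *Assumption 1.2.1 holds and $E_0\le\ell_0$.*
- *The initial scales, which may differ, are at most $C_0\ell_0$.*

*Then every phase is finite and all depths are nonnegative. For each $k$ there is a coordinate $i$ such that*

$$s_i(k+1)\le s_i(k)-\tau_k+C,\qquad s_j(k+1)\le s_j(k)+\rho\tau_k\quad\text{for all }j,\tag{1.4}$$

*where $C$ depends only on $\alpha,\gamma,\bar Q,\zeta,Z$. In particular, $\tau_k\le s_i(k)+C$.*

*Proof.* By (1.2) and induction, all scales are at most $C_0\ell_k$ from time $T_k$ on, so depths are nonnegative. The second inequality in (1.4) holds because each step multiplies a scale by at least $\zeta$. If $\tau_k=L_0$, the first inequality follows from the second for large $C$.

Otherwise, some coordinate $i$ has error greater than $\ell_{k+1}$ throughout the phase. Indeed, all targets have error at most $\alpha\ell_k<\ell_{k+1}$, so a coordinate whose error falls to $\ell_{k+1}$ stays within that bound. Put $\delta=\gamma-\alpha$. During the phase, $|r_i^t|\ge\delta\ell_k$, and coordinate $i$ moves in one direction through a total distance of at most $2\ell_k$.

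Call a step of $i$ *large* if its scale exceeds $\zeta\delta\ell_k/\bar Q$. Every unsaturated step is large, and so is the step after it. At most $2\bar Q/(\zeta\delta)$ large steps have a nonzero symbol. A zero symbol requires a scale above $\delta\ell_k$, so a run of zeros has length at most $1+\log_{1/\zeta}(C_0/\delta)$. Each such run is followed by a large nonzero step or by the end of the phase.

Thus $i$ has a bounded number of unsaturated steps in the phase, and every other step multiplies its scale by $Z$. Since the scale is bounded, the phase ends, and the first inequality follows. ■

**Theorem 1.3.2.** *Under Assumption 1.2.1, iteration (1.1) converges to $x^*$ for all $\bar Q,Z_{\rm in},Z_{\rm out}$ and $a_0$. For every $\gamma\in(\alpha,1)$:*

1. *$E_t=O\big(t^{-\ln(1/\gamma)/\ln(1+\rho)}\big)$, with a constant depending only on $\alpha,\gamma,E_0$ and the coder parameters.*
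2. *If $(n-1)\rho<1$, then $E_t=O(e^{-ct})$ for some $c>0$.*
3. *If $(n-1)\rho=1$, then $E_t=O(e^{-c\sqrt t})$ for some $c>0$.*
4. *If $(n-1)\rho>1$, then $E_t=O\big(t^{-\ln(1/\gamma)/\ln g_n}\big)$.*

*Proof.* Apply Lemma 1.3.1 with $\ell_0=\max(E_0,a_0)$. Since $E_t\le\ell_k$ for $t\ge T_k$, it suffices to show that $T_k$ is respectively $O((1+\rho)^k)$, $O(k)$, $O(k^2)$ and $O(g_n^k)$.

For the first claim, the lemma gives $\tau_k\le\max_js_j(k)+C$ and

$$\max_js_j(k+1)\le(1+\rho)\max_js_j(k)+\rho C.$$

For the next two, sum (1.4) over coordinates and phases:

$$\sum_js_j(k)+\big(1-(n-1)\rho\big)T_k\le\sum_js_j(0)+Ck.$$

Below the threshold this gives $T_k=O(k)$. At the threshold, it shows that the depths, and hence $\tau_k$, are $O(k)$.

For the last claim, put $g=g_n$ and define

$$W(s)=\max_\pi\sum_{j=0}^{n-1}g^{-j}s_{\pi(j)},$$

where $\pi$ ranges over the orderings of the coordinates. This function is convex and monotone, and the decreasing order attains the maximum. Let $s=s(k)$, and let $i$ be as in the lemma. Obtain $s[\tau]$ from $s$ by subtracting $\tau$ from $s_i$ and adding $\rho\tau$ to every other entry.

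Let $\tilde s_1\ge\dots\ge\tilde s_{n-1}$ be the entries of $s$ other than $s_i$. By (1.3),

$$W(s[s_i])=\sum_{j=1}^{n-1}g^{1-j}(\tilde s_j+\rho s_i)=g\Big(s_i+\sum_{j=1}^{n-1}g^{-j}\tilde s_j\Big)\le gW(s).$$

By convexity, $W(s[\tau])\le gW(s)$ for $0\le\tau\le s_i$. Take $\tau=\min(\tau_k,s_i)$, which is within $C$ of $\tau_k$. Then (1.4) gives $W(s(k+1))\le gW(s(k))+O(1)$. Hence the depths, $\tau_k$ and $T_k$ are all $O(g^k)$. ■

These proofs use only that each coordinate takes one coder step per unit of time, toward a target with error at most $\alpha E_t$. They therefore also cover round-robin transmission of the entries, with time counted in sweeps.

### 1.3.2 Sharpness of the Threshold and the Exponent

Our slow examples pass a disturbance around a ring in a sequence of *hops*. The durations of the hops are controlled by the following observation.

**Lemma 1.3.3.** *Let $(n-1)\rho>1$ and $C^*=C/((n-1)\rho-1)$. Suppose that $\tau_k\ge C^*+Lg_n^k$ for $k<n$, and that*

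$$|\tau_k-\rho(\tau_{k-1}+\dots+\tau_{k-n+1})|\le C\tag{1.5}$$

*for $n\le k\le k_1$. Then $C^*+Lg_n^k\le\tau_k\le L'g_n^k-C^*$ for all $k\le k_1$, where $L'=C^*+\max_{k<n}\tau_k$.*

*Proof.* Both bounds follow by induction from (1.3) and the identity $(n-1)\rho C^*=C^*+C$. ■

**Theorem 1.3.4.** *Let $(n-1)\rho>1$ and $0<\gamma<\alpha<1$. For every $\bar Q$ and every sufficiently small $a_0$, there are a map $\Phi:\mathbb R^n\to\mathbb R^n$ with max norm Lipschitz constant at most $\alpha$, and an initial state, such that*

$$E_t=\Omega\big(t^{-\ln(1/\gamma)/\ln g_n}\big).$$

*Proof.* We prescribe the trajectory first, and then construct $\Phi$. Fix a small $\varepsilon>0$. Implied constants in the construction do not depend on $k$ or $a_0$.

Number the coordinates $0,\dots,n-1$, and let coordinate $i$ start at $p_{i-n}=\gamma^{i-n}$. Hop $k\ge0$ belongs to coordinate $k\bmod n$ and begins at time $T_k$, where $T_0=0$. From that time the coordinate is coded toward the target $\gamma^k$, until it first reaches a position $p_k\le(1+\varepsilon)\gamma^k$. Outside these movements it sends zeros. Let $T_{k+1}$ be the first time that it is below $(1-\varepsilon)p_{k-n}$, and let $p_k'$ be its position one step earlier.

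Let $A_k$ be its scale at time $T_k$, and suppose that $A_k/\gamma^k$ is small. Throughout the movement, the residual has size $\Theta(\gamma^k)$. The coordinate therefore saturates until its scale is $\Theta(\gamma^k)$, having covered a distance at most a constant times that scale. Its scale then remains $\Theta(\gamma^k)$, so runs of zeros are bounded, and it stops after $O(1)$ further steps. Consequently,

$$\tau_k:=T_{k+1}-T_k=\log_Z(\gamma^k/A_k)+O(1).$$

Also, the step from $p_k'$ has size $\Theta(\gamma^k)$, and the movement ends by time $T_{k+1}+O(1)$.

For $k<n$ we have $A_k\le a_0$. For $k\ge n$ we have $A_k=\Theta(\gamma^k\zeta^{T_k-T_{k-n+1}})$, which gives (1.5). If $a_0$ is small, induction and Lemma 1.3.3 show that every $A_k/\gamma^k$ is small, that movement $k$ ends before $T_{k+2}$, and that $T_k=\Theta(g_n^k)$.

Now set $\Phi_{i+1}(x)=\phi_i(x_i)$, with indices modulo $n$. For each hop $k$ of coordinate $i$, let $\phi_i$ equal $p_{k+1-n}$ on $[p_k',p_{k-n}]$, and let it be linear on $[p_k,p_k']$ with $\phi_i(p_k)=p_{k+1}$. Extend $\phi_i$ continuously by constants. Its nonzero slopes are

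$$\frac{p_{k+1-n}-p_{k+1}}{p_k'-p_k}.$$

These tend to $\gamma$ uniformly as $\varepsilon\to0$, so they are at most $\alpha$ for small $\varepsilon$. The fixed point is $0$.

We check that this map generates the trajectory. Until $T_{k+1}$, the coordinate of hop $k+1$ keeps its old target $p_{k+1-n}$. At $T_{k+1}$ that target drops by $\Theta(\gamma^k)$, so the coordinate saturates, as prescribed, for the $O(1)$ steps until its predecessor stops. Its target is then $p_{k+1}$. This gives the same symbols as the target $\gamma^{k+1}\le p_{k+1}$, because the prescribed moves never pass $p_{k+1}$, and it gives zeros after arrival. The same reasoning applies to hop 0, whose target is $p_0$ from the start.

Finally, $E_t\ge(1-\varepsilon)\gamma^{k-n}$ for $t<T_{k+1}$, which proves the bound. ■

Thus the worst-case exponent above the threshold is exactly $\ln(1/\alpha)/\ln g_n$, whatever the size of the alphabet. The experiments in [1] use $Z_{\rm in}=0.763$ and $Z_{\rm out}=225$, so that $\rho\approx0.04994$. With these factors, exponential convergence is guaranteed for all contractions precisely when $n\le21$.

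## 1.4 Slow Convergence in Factor Graphs

The map of Theorem 1.3.4 has flat pieces, which hide the early moves of a coder from its successor. The Sum-Product update is analytic, so it cannot have such pieces. We hide the moves instead by making two entries of a message zoom out in step.

### 1.4.1 A Kernel That Hides Equal Moves

Let $D=4$ and $w=(1,-1,-1,1)$. For $y\in\mathbb R^2$, write $\langle y\rangle=(y_1,y_2,-y_1,-y_2)$. On an oriented path or cycle, join consecutive variables by kernels

$$\psi(i,j)=\tfrac14+\tfrac12w_i\langle c\rangle_j+\langle e\rangle_j,\tag{1.6}$$

where $c,e\in\mathbb R^2$ may vary from kernel to kernel. On a path, also attach a kernel $\frac14+\langle e\rangle$ to the first variable and a constant kernel to the last.

The rows of (1.6) sum to 1, so the backward messages remain uniform. A forward estimate $\frac14+\langle y\rangle$ gives the next forward message the target

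$$\tfrac14+\langle(y_1-y_2)c+e\rangle.$$

Since the quantizer is odd, all forward estimates keep the form $\frac14+\langle y\rangle$. We call such a message a *link*, with *position* $y$ and *output* $z=y_1-y_2$. Link $j$ thus has two coded coordinates and the target $z_{j-1}c+e$. When both coordinates move by the same amount, the output does not change.

**Claim 1.4.1.** *Let $\alpha\le\frac12$. If every kernel has $\|c\|_\infty\le\alpha/9$ and $\|e\|_\infty\le\frac1{32}$, then the kernels are strictly positive, $\Phi$ is $\alpha$-Lipschitz within distance $\frac18$ of $x^0$, and Assumption 1.2.1 holds.*

*Proof.* Positivity is immediate. For a general incoming message $\mu$, the forward and backward updates are

$$\tfrac14+\langle e\rangle+\tfrac12\langle c\rangle\frac{w\cdot\mu}{\mathbf 1\cdot\mu}\qquad\text{and}\qquad\tfrac14+\tfrac12w\,\frac{\langle c\rangle\cdot\mu}{(\mathbf 1+4\langle e\rangle)\cdot\mu}.$$

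Each ratio has the form $(y\cdot\mu)/(u\cdot\mu)$, where $u_j\ge\frac78$ and $\sum_ju_j=4$. If all $\mu_j\ge\frac18$, its gradient has $\ell_1$ norm at most $2(4+\frac{32}7)\|y\|_\infty\le18\|y\|_\infty$. This proves the Lipschitz bound. Since $\|\Phi(x^0)-x^0\|_\infty\le\frac1{32}$, there is a fixed point $x^*$ within $\frac1{16}$ of $x^0$. The ball of radius $\frac1{16}$ about $x^*$ satisfies the assumption. ■

### 1.4.2 Exponential Delay in Trees

**Theorem 1.4.2.** *Fix any $\bar Q,Z_{\rm in},Z_{\rm out}$ and $\alpha\le\frac12$, and put $c_0=(Z-1)/(9Z^2)$. For every sufficiently small $a_0$ and every $d$, there is a path of $d+1$ variables satisfying Assumption 1.2.1 on which Zoom BP has*

$$E_t\ge\tfrac12a_0(c_0\alpha)^d\qquad\text{for all }t<(1+\rho)^d.$$

*Proof.* Define $B$ by $Z^{-B-1}=c_0\alpha$, and set

$$\tau_0=\lceil(B+1)/\rho\rceil+1,\qquad\tau_k=\lfloor(1+\rho)\tau_{k-1}-B\rfloor,\qquad T_k=\sum_{j<k}\tau_j.$$

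By induction, $\tau_k\ge(B+1)/\rho+(1+\rho)^k$. Let $S_j=\bar Q(Z^j-1)/(Z-1)$, and put

$$y_k^*=a_0\zeta^{T_k}(S_{\tau_k},S_{\tau_k-1}),\qquad z_k^*=\bar Qa_0\zeta^{T_k}Z^{\tau_k-1}.$$

Give link 0 the constant target $e=y_0^*$, which is admissible for small $a_0$. Give link $k\ge1$ the parameters $e=0$ and $c=y_k^*/z_{k-1}^*$. We have

$$z_k^*/z_{k-1}^*=Z^{\tau_k-(1+\rho)\tau_{k-1}}\in(c_0\alpha,\ Zc_0\alpha]$$

and $\|y_k^*\|_\infty\le Zz_k^*/(Z-1)$. Thus $\|c\|_\infty\le\alpha/9$, and Claim 1.4.1 applies.

Suppose that the target of link $k$ is zero before $T_k$ and is $y_k^*$ from then on. Its scales at $T_k$ equal $a_0\zeta^{T_k}$. Both coordinates make $\tau_k-1$ equal saturated moves, and the first makes one more. Both are then exactly at their targets. The output is therefore zero before $T_{k+1}$ and $z_k^*$ from then on, which gives the same hypothesis for link $k+1$.

In particular, the output of link $d$ is wrong by $z_d^*\ge a_0(c_0\alpha)^d$ at all times before $T_{d+1}\ge(1+\rho)^d$. ■

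Sum-Product is exact on this path after $d+1$ iterations. For Zoom BP, choosing $d=\lfloor\log_{1+\rho}t\rfloor+1$ gives an error of order at least $t^{-\ln(1/(c_0\alpha))/\ln(1+\rho)}$ at time $t$. This matches the first part of Theorem 1.3.2 up to a constant factor in $\alpha$.

### 1.4.3 A Power Law on a Single Cycle

On a fixed cycle, the same links must hide their moves on every revolution, so their two scales must remain equal forever. We arrange this when the zoom factors are powers of a common base.

**Theorem 1.4.3.** *Assume that:*

- *$\rho$ is rational and $(m-1)\rho>1$.*
- *$0<\alpha\le\min(\frac12,\ Z_{\rm in}-1/\bar Q)$.*
- *$a_0$ is sufficiently small.*

*Then there is a cycle of $m$ variables, with $D=4$ and strictly positive pairwise kernels, that satisfies Assumption 1.2.1 and on which Zoom BP from uniform messages has*

$$E_t=\Theta\big(t^{-\ln(1/\gamma)/\ln g_m}\big).$$

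*Here $c_1\alpha\le\gamma\le\alpha$, where $c_1>0$ depends only on the zoom factors.*

*Proof.* Choose $b>1$ such that $Z$ and $\zeta$ are integer powers of $b$. Choose a positive integer $V$ with $(V+1)/V<b$, and put $v=(V+1,V)$. Choose $u>0$ outside the countable field $\mathbb Q(b)$ so that

$$\frac{\bar Qu}{Z-1}\,b^{\mathbb Z}\ \cap\ [V,V+1]=\emptyset.\tag{1.7}$$

*Model runs.* Consider one link with the constant target $v$, zooming out from the infinite past. At all sufficiently early times, its two coordinates have a common scale $a\in ub^{\mathbb Z}$ and the position $\bar Qa/(Z-1)$. Up to time shifts there are finitely many such *model runs*.

Coordinate $i$ saturates as long as $\bar QaZ/(Z-1)\le v_i$. By (1.7), both coordinates stop saturating together. Since $\bar Q\zeta>1$, neither saturates again. Their scales therefore always agree, and their positions converge to $v$.

The two symbols must eventually differ. When they first do, $q_1>q_2$, and coordinate 1 moves beyond the target $V$ of coordinate 2. Shift time so that this step is taken at time $-1$. There are then constants $\eta\in(0,1]$ and $J$ such that, in every model run:

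- The output is zero at all negative times, and the step at time $-1$ is unsaturated.
- At time 0, coordinate 1 is at least $V+\eta$ and coordinate 2 is at most $V$.
- Before time $-J$, every step is saturated and ends at a position below $\eta/2$.

Since $u\notin\mathbb Q(b)$, no residual is an integer multiple of its scale. The finitely many symbols at times $-J,\dots,-1$ are thus unchanged by sufficiently small perturbations of the residuals.

*The graph.* Let $\gamma$ be the largest power of $b$ with $9\gamma(V+1)\le\alpha$. Choose $h\in(a_0/u)b^{\mathbb Z}$ with $\frac1{32b}<h(V+1)\le\frac1{32}$. Use $c=\gamma v$ on links $0,\dots,m-1$, with $e=hv$ on link 0 and $e=0$ elsewhere. Claim 1.4.1 applies. Put $\Delta_k=h\gamma^k$. Every scale, divided by any $\Delta_k$, lies in $ub^{\mathbb Z}$.

The difference of the two residuals of link $j$ is $\sigma_j=\gamma z_{j-1}+h\mathbf 1_{j=0}-z_j$. Define

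$$Y_j=\sum_{l=0}^{m-1}\gamma^l\sigma_{j-l}=(1-\gamma^m)(z_j^*-z_j),\tag{1.8}$$

where $z_j^*$ is the output at the fixed point and the second equality follows by telescoping. Then

$$Y_j=\gamma Y_{j-1}+(1-\gamma^m)\sigma_j.\tag{1.9}$$

*The induction.* Hop $k$ will occupy $[T_k,T_{k+1})$, with $T_0=0$ and length $\tau_k$. Its *active link* is $H=k\bmod m$, whose scale at $T_k$ we call $A_k$. Let $L$ be large, and put

$$\omega=\zeta^L+\sum_{j\ge0}Z^{-Lg_m^j}.$$

Implied constants in the induction do not depend on $k$, $L$ or $a_0$. We choose $L$ to make $\omega$ small, and then choose $a_0$. We claim that, for every hop:

1. $\tau_k=\log_Z(\Delta_k/A_k)+O(1)$ and $\tau_k\ge Lg_m^k$.
2. At $T_k$, the scales are nondecreasing along $H,H+1,\dots,H+m-1$, and are all $O(\Delta_k)$.
3. No inactive link saturates during the hop.
4. The target of $H$, measured from its position at $T_k$, is $\Delta_k\big(v+O(\omega+\zeta^{t-T_k})\big)$ during the hop.
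5. The symbols of $H$, and its scales divided by $\Delta_k$, are those of a model run at times $-\tau_k,\dots,-1$.

Properties 3 and 5 keep the two scales of each link equal. Assume all five properties for the earlier hops.

For $k<m$, we have $A_k\le a_0$. For $k\ge m$, link $H$ had scale $\Theta(\Delta_k)$ at $T_{k-m+1}$ and has zoomed in ever since. Hence

$$\log_Z(\Delta_k/A_k)=\rho(\tau_{k-1}+\dots+\tau_{k-m+1})+O(1).$$

In either case $A_k/\Delta_k$ is small, so it is the scale of a model run at some early time $-\tau_k$. This defines $\tau_k$, and Lemma 1.3.3 gives property 1.

For $k\ge1$, the previously active link has scale $\Theta(\Delta_{k-1})$ at $T_k$. The other links have kept their order and have scales $O(\omega\Delta_{k-1})$. This gives property 2, which is immediate for $k=0$.

We prove the remaining properties by induction on $t\in[T_k,T_k+\tau_k)$. Suppose that $H$ has sent the model symbols before time $t$, so that its output has not changed since $T_k$. If $k=0$, the inactive residuals are zero and the active target is $hv$, so properties 3 and 4 hold. Let $k\ge1$, and note that every link was unsaturated at $T_k-1$.

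*Property 3.* Let an inactive link have scale $a$ at time $t-1$. In that step, the output of its predecessor either stayed fixed or, by the ordering of the scales, changed by at most $2\bar Qa$. Its residuals at time $t$ are thus smaller in magnitude than

$$a+2\gamma(V+1)\bar Qa\le(1+\alpha\bar Q)a\le\bar Q\zeta a.$$

It does not saturate. In particular, all inactive residuals are $O(\Delta_k\zeta^{t-T_k})$.

*Property 4.* Let $Y^{(k)}$ be the value of $Y_H$ at $T_k$. By (1.8), $Y_H$ still has this value at time $t$. Apply (1.9) at time $T_k-1$, when both $\sigma_H$ and the move of $z_H$ are $O(A_k)$. This gives $Y^{(k)}=\gamma Y^{(k-1)}+O(A_k)$. Since $Y^{(0)}=h$, property 1 yields $Y^{(k)}=\Delta_k(1+O(\omega))$. Subtracting the inactive terms in (1.8), we obtain

$$\sigma_H^t=\Delta_k\big(1+O(\omega+\zeta^{t-T_k})\big).$$

Every target is a multiple of $v$, and $v_1-v_2=1$. The position of $H$ at $T_k$ is therefore $vz_H+O(A_k)$. Its target measured from there is $v\sigma_H^t+O(A_k)$, which proves property 4.

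*Property 5.* We first show that both coordinates of this measured target are at least $\eta\Delta_k/2$. This is clear for $k=0$. For $k\ge1$, measure link $H-1$ from its position at $T_{k-1}$, in units of $\Delta_{k-1}$.

At $T_k$, its first coordinate is at least $V+\eta-O(\omega)$, and its second is at most $V$. Its target at $T_k-1$ was $v+O(\omega)$. That target has since moved by only $O(\omega)$, because link $H-2$ had scale $O(\omega)$ in these units and has subsequently either zoomed in or kept its output fixed.

Since coordinates never pass their targets, the output of $H-1$ still exceeds its value at $T_k-1$ by at least $\eta-O(\omega)$ in these units. Hence $\sigma_H^t\ge(\eta-O(\omega))\Delta_k$, which gives the required bound.

Before model time $-J$, this bound forces both coordinates of $H$ to send $+\bar Q$, as in the model. From time $-J$ on, property 4 shows that their residuals, divided by $\Delta_k$, are within $O(\omega)$ of the model residuals. The symbols again agree, and the induction is complete.

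*The rate.* During hop $k$, equation (1.8) gives $E_t\ge Y^{(k)}/2$. Also, $E_t\le\|r^t\|_\infty/(1-\alpha)=O(\Delta_k)$. Thus $E_t=\Theta(\gamma^k)$, while Lemma 1.3.3 gives $T_k=\Theta(g_m^k)$. ■

For example, the theorem applies to cycles of 22 or more variables with $\bar Q=7$, $Z_{\rm out}=225$ and $Z_{\rm in}=225^{-1/20}$. To three digits, these are the values used in [1].

The small initial scale is essential. On the same graph, suppose that $\bar Qa_0>\|r^0\|_\infty$. The inequality $1+\alpha\bar Q\le\bar Q\zeta$ then shows by induction that nothing ever saturates, so $E_t=O(Z_{\rm in}^t)$. This is the regime considered in [6]. A poor initial scale, which zooming out is meant to correct, can therefore destroy the exponential rate permanently.

### 1.4.4 The Need for Cancellation

In (1.6), two entries of a message affect the next message with exactly opposite weights. We now show that a power law requires some relation of this kind. Write $j\to i$ if $\Phi_i$ depends on $x_j$.

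**Theorem 1.4.4.** *Assume that:*

- *Assumption 1.2.1 holds, and $\Phi$ is continuously differentiable near $x^*$.*
- *The relation $\to$ is strongly connected, and $Z_{\rm out}\ge2$.*
- *For each $i$, the derivatives $\partial_j\Phi_i(x^*)$ with $j\to i$ are linearly independent over the field $\mathbb F=\mathbb Q(Z_{\rm in},Z_{\rm out})$.*

*Then $E_t=O(t^{-\kappa})$ for every $\kappa$.*

*Proof.* Let $N_i(t)$ count the saturations of $i$ before time $t$, and put $R=Z/\zeta$. Then $a_i^t=a_0\zeta^tR^{N_i(t)}$. We first show that the counts differ by $o(t)$.

Fix $i$ and an integer $M$. Over an interval $[t,t')$ of length at most $M$, each displacement is the scale at time $t$ times an element of a fixed finite subset of $\mathbb F$. Ratios of scales lie in $R^{\mathbb Z}$. So a nonzero vector of displacements, divided by its max norm, has entries in a fixed compact subset of $\mathbb F$, whose only accumulation point is 0. Linear independence, compactness and $x^t\to x^*$ give, for large $t$,

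$$|\Phi_i(x^{t'})-\Phi_i(x^t)|\ge c_M\max_{j\to i}|x_j^{t'}-x_j^t|,\qquad c_M>0.\tag{1.10}$$

Let $t<t'$ be consecutive unsaturated times of $i$. There are infinitely many such times, since scales are bounded. For $j\to i$, the difference $N_j-N_i$ rises by at most 1 on this interval. It ends higher only if $j$ saturates throughout, and then $Z\ge2$ gives $|x_j^{t'}-x_j^t|\ge a_j^t$.

If also $t'-t\le M$, the left side of (1.10) is $O_M(a_i^t)$, so $N_j(t)-N_i(t)\le O_M(1)$. Above a fixed level, each increase of $N_j-N_i$ thus takes more than $M$ steps. Since $M$ is arbitrary, $N_j-N_i\le o(t)$. By strong connectivity, all ratios of simultaneous scales up to time $t$ are $e^{o(t)}$.

Now fix $\varepsilon>0$, and take a large $t$ with $E_t\ge e^{-\varepsilon t}$. Since the last time that the error was at least $2E_t$, some coordinate has moved by at least $E_t$. So there is a time $t_1\le t$ with $E_{t_1}<2E_t$ at which some scale is at least $\zeta E_t/(\bar Qt)$. As scales are bounded, all scales at $t_1$ are within a factor $e^{2\varepsilon t}$ of $\ell_0=2E_t$.

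By (1.2), after $O(\varepsilon t)$ more steps Lemma 1.3.1 applies, with depths $O(\varepsilon t)$. A bounded number of phases, each of length $O(\varepsilon t)$, reduces the error to $\ell_0/4$. Hence, for all large $t$,

$$E_{\lceil(1+C\varepsilon)t\rceil}\le\max\left(e^{-\varepsilon t},\ E_t/2\right),$$

with $C$ independent of $\varepsilon$. Iterating gives a power bound whose exponent tends to infinity as $\varepsilon\to0$. ■

## 1.5 Restoring Exponential Convergence

Neither the finite alphabet nor ignorance of $\alpha$ forces the slowdown. We can use prescribed geometric scales, as in [7, 8], and interleave all possible rates, as in universal search [12]. Because the quantizer of [1] never passes its target, an unsuitable rate cannot increase the error.

Assign to each $j\ge1$ its own residue class of iterations, whose modulus $M_j$ is the power of two in $[2j^2,4j^2)$. The classes can be chosen disjoint, since $\sum_j1/M_j<1$. In iteration number $l=0,1,\dots$ of class $j$, give every coordinate the scale $2^{-j}(1-2^{-j})^l$. Do nothing in unassigned iterations.

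**Theorem 1.5.1.** *Suppose that Assumption 1.2.1 holds with $E_0\le1$, and let $j=\lceil\log_2(2/(1-\alpha))\rceil$. With the scales above, for every $n$ and every $\bar Q\ge1$,*

$$E_t\le2\exp\left(-\frac{(1-\alpha)t}{16j^2}\right).$$

*Proof.* Put $\delta=2^{-j}$ and $\ell=(1-\delta)^l$. Suppose that the error is at most $\ell$ before iteration $l$ of class $j$. All targets then have error at most $\alpha\ell\le(1-2\delta)\ell$. A coordinate with error above $(1-\delta)\ell$ has a residual of at least the scale $\delta\ell$, so it moves at least that far toward its target. The other coordinates remain within $(1-\delta)\ell$ of their fixed-point values.

No iteration increases the error, so $E_t\le(1-\delta)^{\lfloor t/M_j\rfloor}$. Finally, $(1-\alpha)/4\le\delta\le\frac12$ and $M_j<4j^2$. ■

## 1.6 Conclusion

Zoom BP converges under max norm contraction for every choice of coder parameters, but the waiting times of its coders can compound. For general contractions, the threshold between exponential and power-law convergence is $Z_{\rm out}Z_{\rm in}^{\,n-1}=1$, and the worst-case exponent beyond it is $\ln(1/\alpha)/\ln g_n$. The slowdown occurs for Sum-Product updates on paths and single cycles. A scale schedule that needs no tuning removes it.

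Several questions remain. We have not shown that the bound $e^{-c\sqrt t}$ at the threshold is attained. The power law on a fixed factor graph is proved only for rational $\rho$ and $\bar QZ_{\rm in}>1$. Theorem 1.4.4 excludes power laws in the absence of cancellation, but does not establish an exponential rate. We have also not analyzed the variant that transmits only the entries with the largest residuals, in which the scales of the other entries are frozen.

## REFERENCES

[1] "Resource efficient belief propagation algorithms," Chapter 1 (the source paper).

[2] A. T. Ihler, J. W. Fisher III, and A. S. Willsky, "Loopy belief propagation: Convergence and effects of message errors," *Journal of Machine Learning Research*, vol. 6, 2005.

[3] N. S. Jayant, "Adaptive quantization with a one-word memory," *Bell System Technical Journal*, vol. 52, 1973.

[4] D. J. Goodman and A. Gersho, "Theory of an adaptive quantizer," *IEEE Transactions on Communications*, vol. 22, 1974.

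[5] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Transactions on Automatic Control*, vol. 45, 2000.

[6] R. Carli, F. Bullo, and S. Zampieri, "Quantized average consensus via dynamic coding/decoding schemes," *International Journal of Robust and Nonlinear Control*, vol. 20, 2010.

[7] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Transactions on Automatic Control*, vol. 56, 2011.

[8] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[9] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," *IEEE Transactions on Information Theory*, vol. 68, 2022.

[10] R. M. May and W. J. Leonard, "Nonlinear aspects of competition between three species," *SIAM Journal on Applied Mathematics*, vol. 29, 1975.

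[11] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[12] L. A. Levin, "Universal sequential search problems," *Problems of Information Transmission*, vol. 9, 1973.
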